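# Optimal Sets and Solution Paths of Deep ReLU Networks Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global minimizers of a wide two-layer ReLU network with weight decay compute a polytope of functions. We determine what replaces this polytope at greater depth. At every depth $L\ge3$, each nonempty compact semialgebraic set is homeomorphic to the set of optimal functions for some dataset, and the homeomorphism is evaluation at finitely many test points. Moreover, each compact semialgebraic one-parameter family of such sets occurs along a regularization path. The converse also holds, which characterizes the predictions along deep solution paths up to translation and reparameterization. Our datasets have 14 features and scalar labels, and they work at every sufficiently large width. As a consequence, training with weight decay is $\exists\mathbb R$-complete from depth three on, even when width is unlimited.

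## 1 Introduction

Enough width makes the two-layer training problem convex. Mishkin and Pilanci (2023) used this fact to describe its minimizers completely: the neuron directions are fixed, and their magnitudes range over a polytope. They derived pruning algorithms and continuity results from this description, and left its extension to deeper networks open.

We settle that question for fully connected networks. A network of depth $L$, with $m$ neurons per hidden layer and scalar output, computes
$$f_\theta(z)=W_L\big(W_{L-1}\cdots(W_1z)_+\cdots\big)_+ .$$
Given inputs $Z\in\mathbb R^{n\times d}$ and labels $y\in\mathbb R^n$, it is trained by solving
$$\min_\theta\ \tfrac12|f_\theta(Z)-y|^2+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2 .\tag{1}$$
Let $\mathcal F_\lambda$ be the set of functions on $\mathbb R^d$ computed by global minimizers.

For test points $\tilde Z$ and a compact interval $\Lambda\subset(0,\infty)$, the *prediction path* is
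$$\{(\lambda,f(\tilde Z)):\lambda\in\Lambda,\ f\in\mathcal F_\lambda\}.$$
This set is compact, has nonempty fibers, and is semialgebraic, meaning that it is a finite Boolean combination of polynomial inequalities. At depth two and large width, its fibers are also polytopes. We show that from depth three on, its shape obeys no further restriction.

- Every compact semialgebraic set with nonempty fibers is a prediction path, up to translation and an increasing change of parameter. In our examples the test predictions determine the optimal function (Theorem 4.3).
- No countable family of convex programs with affine predictions describes $\mathcal F_\lambda$ in general (Corollary 4.5).
- Every selection of an optimal function can be discontinuous in $\lambda$, even when the training fit is unique and continuous (Corollary 4.6).
- Deciding the optimal value at unlimited width is $\exists\mathbb R$-complete in fixed input dimension (Theorem 4.7).

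Section 2 introduces a family of networks whose predictions are bilinear in two sets of parameters. Section 3 builds a dataset whose optimal set is this family. Section 4 adds training points that impose polynomial equations on it. Proofs are in the appendices.

### 1.1 Related Work

**Convex Reformulations**: Pilanci and Ergen (2020) gave the two-layer convex program. Ergen and Pilanci (2021) treat deep *parallel* architectures. Kim et al. (2025) extend the two-layer description of the optimal set to certain parallel models, and prove that the two-layer optimal set is connected at width $n+1$. These results do not cover (1) for $L\ge3$. We use dual certificates, as de Dios and Bruna (2020) and Del Grande et al. (2026) do for shallow networks.

**Deep Networks with Weight Decay**: Standard deep architectures can have a duality gap (Wang et al., 2023), and their representation cost has a nonconvex unit ball (Ongie and Parhi, 2026). Jacot et al. (2022) show that width $n(n+1)$ attains the optimal value. Deep linear networks are tractable (Kamber and Parhi, 2026), although their fit can jump with $\lambda$ (Ziyin et al., 2022). We borrow the product-of-norms bound from Neyshabur et al. (2015), and the measurement of neuron mass by changes of slope from Savarese et al. (2019).

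**Universality**: Our theorem is modeled on those of Mnëv (1988) for point configurations and Datta (2003) for Nash equilibria. Abrahamsen et al. (2021) and Bertschinger et al. (2023) prove $\exists\mathbb R$-completeness of training for a prescribed architecture, the latter with two inputs and two outputs. Like them, we encode equations by data points. Their reductions rely on a limited supply of neurons. Here width is free, so weight decay alone must rule out every unintended network.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $t_-=(-t)_+$, and $\sigma_u(z)=(u\cdot z)_+$. A function is identified with its vector of values when it appears in an inner product. We give $\mathcal F_\lambda$ the topology of uniform convergence on the unit ball.

## 2 Switch Networks

Write inputs as $z=(z_0,z_1,z_2,w)\in\mathbb R^3\times\mathbb R^{11}$. It is convenient to measure a first-layer weight $u=(u_0,\bar u)$ by
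$$\|u\|=(K^2u_0^2+|\bar u|^2)^{1/2},$$
where $K\ge3$ is chosen later. Dividing the coordinate $z_0$ of all training and test points by $K$ converts this norm to the standard one in (1). Put $\bar K=\sqrt{K^2+1}$. A *shallow network of mass $M$* is a finite sum $\sum_ic_i\sigma_{u_i}$ with $\|u_i\|=1$ and $\sum_i|c_i|=M$.

Fix $J\ge6$. For $0\le j\le J$, let $\vartheta_j=2\arctan j$ and
$$n_j=\tfrac13(2,\cos\vartheta_j,\sin\vartheta_j,\dots,\cos5\vartheta_j,\sin5\vartheta_j),\qquad x_j=n_j\cdot w .$$
The $n_j$ are rational, pairwise non-parallel unit vectors. Any five of the $x_j$ can be controlled independently.

**Lemma 2.1.** *Let $I\subseteq\{1,\dots,J\}$ have at most five elements. One can choose $w$ so that the $x_j$ with $j\in I$ take prescribed values, while all other $x_j$, including $x_0$, lie below any prescribed bound.*

We use two *base neurons* and, for each $1\le j\le J$, a *switch* made of four neurons:
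$$B_\pm(z)=\frac{(x_0\pm z_0)_+}{\bar K},\qquad \sigma_{j,s}(z)=\frac{(x_j+2s_1z_1+2s_2z_2)_+}{3},\quad s\in\{\pm1\}^2 .$$
Let $b_\pm$ be the base weights, and let $\mathcal U$ be the set of all $4J+2$ weights. Each has $\|u\|=1$. An *edge* is a pair of neurons in one switch whose indices $s$ differ in one entry.

**Definition 2.2.** A *switch network* is a function
$$f=\mathbb E\Big(\alpha_+B_++\alpha_-B_-+\sum_jS_j\sum_s\mu_{j,s}\sigma_{j,s}\Big)_+ ,$$
where $S\in\{\pm1\}^J$ is random and the coefficients $\alpha_\pm,\mu_{j,s}$ are nonnegative constants. Its *mass* is the sum of these coefficients.

**Lemma 2.3.** *Suppose a switch network has mass $N>0$, and $S$ takes at most $m$ values, where $m\ge4J+2$. For each $L\ge3$, it is computed by a network of width $m$ whose layers all have norm $N^{1/L}$.*

The law of $S$ is our first set of parameters. The second is a *shape* $\xi\in[0,1]$ for each switch:
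$$\varphi^j_\xi=\tfrac\xi2(\sigma_{j,++}+\sigma_{j,--})+\tfrac{1-\xi}2(\sigma_{j,+-}+\sigma_{j,-+}).$$
The value $\varphi^j_\xi(z)$ does not depend on $\xi$ if $z_1z_2=0$, or if the four neurons are all active or all inactive at $z$.

## 3 The Anchor Problem

We now choose training points, called *anchors*, that force every minimizer to be a switch network. They fix the mass and marginal sign distribution of each switch. They leave the shapes and the joint law of the signs free.

### 3.1 Constructing a Dual Certificate

The anchor set has two parts, $\mathcal A=\mathcal P\sqcup\mathcal N$. For a function $g$, let $F(g)\in\mathbb R^{\mathcal A}$ equal $g$ on $\mathcal P$ and $g_+$ on $\mathcal N$. Thus $F(g)=g_+$ on $\mathcal A$ whenever $g\ge0$ on $\mathcal P$.

Let $\mathcal T$ consist of the sums $\sum_{u\in\mathcal U}c_u\sigma_u$ in which the base coefficients are nonnegative and no switch has two coefficients of opposite sign. Finally, put $z^\pm=(\pm K^2,0,0,n_0)/\bar K$. Then $u\cdot z^\pm$ is the inner product of $u$ and $b_\pm$ associated with $\|\cdot\|$.

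**Proposition 3.1.** *There are $K\ge3$, finite sets $\mathcal P\ni z^\pm$ and $\mathcal N$, a vector $r\in\mathbb R^{\mathcal A}$, and a constant $C$ with the following properties.*

*(a) Both sets are invariant under $z_1\mapsto-z_1$ and under $z_2\mapsto-z_2$. On $\mathcal P$, we have $B_++B_->0$. At each point of $\mathcal N$, the base neurons vanish and at most one switch has a nonzero neuron. On $\mathcal A$, each $\varphi^j_\xi$ is independent of $\xi$.*

*(b) Every shallow network $g$ of mass $M$ has slack $\Delta:=M-\langle r,F(g)\rangle\ge0$, and lies within $C\Delta$ of a member of $\mathcal T$ on $\mathcal A$. Members of $\mathcal T$ have zero slack. If $\Delta=0$, then $g=\sum_{\mathcal U}c_u\sigma_u\in\mathcal T$ on all of $\mathbb R^{14}$, and $|c_u|$ is the mass that the given representation places on $\pm u$.*

*(c) If $|\alpha_\pm|\le1$ and $\min\alpha_\pm<0$, then*
$$|\langle r,(\alpha_+B_++\alpha_-B_-)_+\rangle|\le\max|\alpha_\pm|+0.01 .$$

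The linear error bound in (b) lets us perturb the certificate, which is needed to vary $\lambda$. Let $\mathcal V$ be the span of the vectors $F(B_\pm)$ and $F(\pm\sigma_{j,s})$. By (a), $F(\mathcal T)\subseteq\mathcal V$. Hence, if $r'-r$ is orthogonal to $\mathcal V$ and sufficiently small, then
$$\langle r',F(g)\rangle\le M-\Delta/2\tag{2}$$
for every shallow $g$, property (c) holds for $r'$ with $0.02$ in place of $0.01$, and $|r'|\le2|r|$. We call such vectors $r'$ *admissible*.

### 3.2 Passing to Deep Networks

We do not need the certificate to bound every deep network. It is enough that it bounds those that use their norm almost optimally at the two points $z^\pm$.

**Proposition 3.2.** *There is $\eta>0$ such that the following holds for every admissible $r'$, every $L\ge3$, and every width. If $N=\prod_l\|W_l\|_F>0$ and $f_\theta(z^\pm)\ge(1-\eta)N/2$, then*
$$\langle r',f_\theta\rangle\le N .$$
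*Equality forces $f_\theta$ to be a switch network of mass $N$ whose inner function is almost surely positive on $\mathcal P$.*

### 3.3 Describing the Optimal Set

We choose labels for which almost all the mass goes to the base neurons. Every global minimizer then falls within the scope of Proposition 3.2.

**Proposition 3.3.** *Fix $L\ge3$ and put $p=1/(4J)$. There are labels on $\mathcal A$, numbers $\varepsilon,\kappa_0>0$, and, for $\kappa$ near $\kappa_0$, a continuous, strictly increasing function $\lambda(\kappa)>0$ and positive affine functions $\alpha_\pm,\mu_j,A_j$ such that*
$$\mu_j(\kappa_0)=\varepsilon,\qquad A_j(\kappa)=\varepsilon p-d_j(\kappa-\kappa_0),\quad d_j>0,$$
*and the following holds. At every width $m\ge4J+2$, each member of $\mathcal F_{\lambda(\kappa)}$ has the form*
$$f=\mathbb E\Big(\alpha_+B_++\alpha_-B_-+\sum_jS_j\mu_j\varphi^j_{\xi_j}\Big)_+,\qquad \xi\in[0,1]^J,\quad \Pr(S_j=1)=\frac{A_j}{\mu_j}.\tag{3}$$
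*Conversely, each function (3) in which $S$ takes at most $m$ values is optimal. All these functions have the same fit on $\mathcal A$, and this fit is affine in $\kappa$.*

## 4 Specialization to Semialgebraic Sets

**Imposing Equations**: Adding training points adds nonnegative terms to (1). If some minimizer of the anchor problem fits the new points exactly, the new minimizers are precisely the old ones that do so. We use this to impose *normal systems*, which consist of constraints of three kinds:

1. $\sum_ic_iv_i=c$, with at most three distinct variables and $0<c_i\le1$;
2. $v_i^2+v_l=0$, with $i\ne l$;
3. $v_i\ge0$.

**Lemma 4.1.** *For every compact semialgebraic $X\subset\mathbb R^{1+k}$, some normal system has a compact solution set that projects bijectively onto $X$ under $v\mapsto(v_0,\dots,v_k)$. Its variables include $-v_1,\dots,-v_k$.*

**Proposition 4.2.** *Take a normal system with at least two variables and a bounded, possibly empty, solution set. For suitable $J$, there are finitely many additional labeled points and an increasing affine map $\kappa(t)$ with $\kappa(0)=\kappa_0$ such that the following holds for $t\in[0,1]$.*

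*The functions (3) at $\kappa(t)$ that fit the additional points form a continuous family $f_v$, indexed by the solutions with $v_0=t$. In each of them, $S$ takes at most $4J$ values. For each variable $v_i$, there is a fixed test point at which $f_v$ equals a fixed constant minus $v_i$.*

**Optimal Sets and Paths**: Combining these statements gives our main result.

**Theorem 4.3.** *Let $L\ge3$. Let $X\subset[0,1]\times\mathbb R^k$ be compact and semialgebraic, with every fiber $X_t$ nonempty. There are a dataset $(Z,y)$ with $d=14$, test points $\tilde Z\in\mathbb R^{k\times14}$, a vector $c\in\mathbb R^k$, an integer $m_0$, and a continuous, strictly increasing $\lambda:[0,1]\to(0,\infty)$ such that*
$$\mathcal F_{\lambda(t)}\longrightarrow X_t,\qquad f\longmapsto f(\tilde Z)-c,$$
*is a homeomorphism for every $t\in[0,1]$ and every width $m\ge m_0$. The training fit $f(Z)$ is unique for each $t$ and continuous in $t$.*

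In particular, every nonempty finite simplicial complex is homeomorphic to some $\mathcal F_\lambda$. The hypotheses on $X$ are the only ones available.

**Proposition 4.4.** *At any depth and width, every prediction path is compact and semialgebraic, with nonempty fibers.*

**Convex Reformulations**: At depth two, predictions are affine in the neuron magnitudes, which range over a convex set. Allowing many convex programs does not recover such a description at depth three.

**Corollary 4.5.** *For each $L\ge3$, there are data, test points and $\lambda>0$ such that, at every sufficiently large width, $\{f(\tilde Z):f\in\mathcal F_\lambda\}$ is not a countable union of convex sets.*

**Continuity**: Mishkin and Pilanci conjecture that a minimum-norm rule selects a continuous path at depth two. For deep networks, no rule does so, even where the fit is well behaved.

**Corollary 4.6.** *For each $L\ge3$, there are data and an interval of $\lambda$ on which the training fit is unique and continuous, but no selection $f_\lambda\in\mathcal F_\lambda$ is continuous, at any sufficiently large width.*

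**Complexity**: The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real feasibility of polynomial systems. It contains NP.

**Theorem 4.7.** *Fix $L\ge3$ and $d=14$. Given rational $Z$, $y$, $\lambda>0$ and a rational threshold, it is $\exists\mathbb R$-complete to decide whether a network of some width has objective (1) at most the threshold.*

For comparison, at $L=2$ and fixed $d$, the optimal value is that of a second-order cone program of polynomial size (Pilanci and Ergen, 2020).

## 5 Conclusion

One additional hidden layer changes the optimal sets of wide ReLU networks from polytopes to arbitrary compact semialgebraic sets. The same holds for their dependence on the regularization parameter. A more restrictive description of deep optimal sets must therefore make assumptions about the data or the architecture.

Our datasets are specially constructed, and we make no claim about generic data. We have not optimized the dimension 14, and we do not address the two-layer minimum-norm conjecture.

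## References

- Abrahamsen, M., Adamaszek, A., and Miltzow, T. The art gallery problem is $\exists\mathbb R$-complete. *J. ACM*, 2022.
- Abrahamsen, M., Kleist, L., and Miltzow, T. Training neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2021.
- Bertschinger, D., Hertrich, C., Jungeblut, P., Miltzow, T., and Weber, S. Training fully connected neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2023.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Datta, R. S. Universality of Nash equilibria. *Math. Oper. Res.*, 2003.
- de Dios, J. and Bruna, J. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
- Del Grande, L., Brune, C., and Carioni, M. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
- Ergen, T. and Pilanci, M. Global optimality beyond two layers: Training deep ReLU networks via convex programs. *ICML*, 2021.
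- Jacot, A., Golikov, E., Hongler, C., and Gabriel, F. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. *NeurIPS*, 2022.
- Kamber, A. and Parhi, R. On the loss landscape geometry of regularized deep matrix factorization: Uniqueness and sharpness. arXiv:2603.27072, 2026.
- Kim, S., Mishkin, A., and Pilanci, M. Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*, 2025.
- Mishkin, A. and Pilanci, M. Optimal sets and solution paths of ReLU networks. *ICML*, 2023.
- Mnëv, N. E. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
- Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. *COLT*, 2015.
- Ongie, G. and Parhi, R. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
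- Pilanci, M. and Ergen, T. Neural networks are convex regularizers. *ICML*, 2020.
- Savarese, P., Evron, I., Soudry, D., and Srebro, N. How do infinite width bounded norm networks look in function space? *COLT*, 2019.
- Wang, Y., Ergen, T., and Pilanci, M. Parallel deep neural networks have zero duality gap. *ICLR*, 2023.
- Ziyin, L., Li, B., and Meng, X. Exact solutions of a deep linear network. *NeurIPS*, 2022.

## A The Anchor Problem: Proofs

### A.1 Switch Networks

**Proof of Lemma 2.1.** As $w$ varies, the $x_j$ are the values at $\vartheta_j$ of an arbitrary trigonometric polynomial of degree at most five. Interpolate the prescribed values, and subtract a large multiple of $\prod_{i\in I}(1-\cos(\vartheta-\vartheta_i))$. ∎

**Proof of Lemma 2.3.** By homogeneity, assume $N=1$. Let $c_u\ge0$ be the coefficient of $u\in\mathcal U$. Give the first layer the rows $\sqrt{c_u}\,u$. For each value of $S$, give the second layer the row $\sqrt{\Pr(S)}\,(\pm\sqrt{c_u})_u$, with sign $S_j$ on switch $j$ and sign $+$ on the base. Give the third layer the single row $(\sqrt{\Pr(S)})_S$. Later layers pass this nonnegative value on with weight one. Every layer has norm one. ∎

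### A.2 Constructing a Dual Certificate

We use $5J+2$ subsets $G\subset\mathcal U$, called *blocks*. Each has a weight and a direction $v$.

| Block | Weight | Direction |
|---|---|---|
| one base neuron | $\bar K$ | $(1,0,0,0)$ |
| all of switch $j$ | $1/2$ | $(0,0,0,n_j)$ |
| an edge of switch $j$ | $5/4$ | $(0,0,0,n_j)$ |

For a base block, consider the points of $G^\perp$ at which $u\cdot z>0$ for all $u\in\mathcal U\setminus G$. For the other blocks, require $u\cdot z<0$ instead. These cones are open in $G^\perp$, and Lemma 2.1 shows that they are nonempty:

- For a base block, take $z_1=z_2=0$, all $x_l>0$, and $z_0=\mp x_0$.
- For all of switch $j$, take $z_0=z_1=z_2=x_j=0$ and the other $x_l<0$.
- For the edge $s_1=1$, take $z_0=z_2=0$, $z_1=1$, $x_j=-2$ and the other $x_l<-2$. The other edges are symmetric.

In each cone choose $T=500(5J+2)$ *centers* in general position, so that any $\dim G^\perp$ of them span $G^\perp$. A vector outside $\operatorname{span}G$ is then orthogonal to at most 12 of them. Each center $z$ inherits the direction $v$ of its block, and has weight $\omega_z$ equal to the block weight divided by $T$. Centers of non-base blocks are called *switch centers*.

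Choose $\Gamma\ge1$ such that
$$\operatorname{dist}(u,Q^\perp)\le\Gamma\max_{z\in Q}|u\cdot z|$$
for every $u$ and every nonempty set $Q$ of centers. Distances are Euclidean. Then choose $0<\tau\le1/(24T\Gamma)$ so small that each nonzero $u\cdot z$, with $u\in\mathcal U$ and $z$ a center, keeps its strict sign on the *stencil* $\{z-\tau v,z,z+\tau v\}$. The centers, $\Gamma$ and $\tau$ do not depend on $K$.

Define
$$\ell_z(g)=\frac{g(z+\tau v)-2g(z)+g(z-\tau v)}\tau,\qquad \Xi(u)=\sum_z\omega_z\ell_z(\sigma_u).$$
Direct calculation gives $\ell_z(\sigma_u)=(|u\cdot v|-|u\cdot z|/\tau)_+$.

**Lemma A.1.** *For all $u$, we have $0\le\Xi(u)\le\|u\|-0.1\operatorname{dist}(u,\mathbb R\,\mathcal U)$, where $\mathbb R\,\mathcal U$ is the union of the lines through the members of $\mathcal U$.*

*Proof.* Normalize $|u|=1$, so that $\|u\|\ge1$. Each center contributes at most $2\|u\|/T$. Only the centers in $Q=\{z:|u\cdot z|<\tau\}$ contribute. Let $u'$ be the projection of $u$ onto $Q^\perp$. Then $|u-u'|\le\Gamma\tau$ and $0<|u'|\le1$.

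**Case 1: $u'\notin\mathbb R\,\mathcal U$.** Call a block *full* if its span contains $u'$. The blocks that are not full contribute at most $24(5J+2)\|u\|/T<0.05\|u\|$ in total. No base block is full.

If a block of switch $j$ is full, then $u'=(0,a,b,\gamma n_j)$. When $\gamma=0$, all full blocks together contribute at most $5.5J\Gamma\tau$. When $\gamma\ne0$, the index $j$ is unique. A full edge then requires $a=\pm2\gamma$ or $b=\pm2\gamma$, with the sign determined by the edge. Two full edges would force $u'\in\mathbb R\,\mathcal U$, and one full edge forces $|\gamma|\le1/\sqrt5$. The full blocks therefore contribute at most
$$\max\Big\{\frac12,\frac{7}{4\sqrt5}\Big\}+2\Gamma\tau<0.8 .$$
Thus $\Xi(u)\le0.9\|u\|$, which suffices.

**Case 2: $u'\in\mathbb Ru^*$ for some $u^*\in\mathcal U$.** Put $\rho=\operatorname{dist}(u,\mathbb Ru^*)\le\Gamma\tau$. Every center in $Q$ belongs to a block containing $u^*$. The centers of those blocks span $(u^*)^\perp$, so one of them has $|u\cdot z|\ge\rho/\Gamma$. For this center,
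$$\ell_z(\sigma_u)\le|u\cdot v|\Big(1-\frac{\rho}{\Gamma\tau}\Big),$$
and it carries at least a fraction $1/(6T)$ of the weight of those blocks. Hence $\Xi(u)\le(1-4\rho)R$, where $R=3|u\cdot v|$ for a switch neuron and $R=\bar K|u_0|$ for a base neuron.

For a switch neuron, $R\le1+3\rho$. For a base neuron, $|u_0|\le|\bar u|+2\rho$, so $R\le\|u\|+2\rho$. In both cases,
$$\Xi(u)\le(1-4\rho)(1+3\rho)\|u\|\le\|u\|-\rho .\qquad∎$$

**Proof of Proposition 3.1.** Define
$$\Phi(g)=\sum_{\text{base }z}\omega_z\ell_z(g)+\sum_{\text{switch }z}\frac{\omega_z}\tau\Big(|g(z+\tau v)|-3|g(z)|-|g(z-\tau v)|\Big).$$

**The anchors and (a).** For shallow $g$, the function $D(z)=g(z)-g(-z)$ is linear, and
$$|g(z)|=2g(z)_+-g(-z)-D(z).$$
Substitute this identity into $\Phi$. The terms involving $D$ add up to $D(\zeta)$ for a fixed vector $\zeta$. Write $\zeta=z'-z''$, with both points in the nonempty open cone where $z_0>|x_0|$ and all switch preactivations are negative.

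Put the switch stencils in $\mathcal N$. Put their negatives, the base stencils, $\pm z'$, $\pm z''$ and $z^\pm$ in $\mathcal P$. Close both sets under the two reflections. The substitution gives a vector $r$ with
$$\Phi(g)=\langle r,F(g)\rangle\qquad\text{for every shallow }g .$$
At every anchor, either $z_1z_2=0$ or all switch preactivations have the same sign. So the shapes are invisible on $\mathcal A$. The remaining claims in (a) follow from the sign conditions on the stencils and on $z',z''$.

**Part (b).** Let $g=\sum_ic_i\sigma_{u_i}$ have mass $M$. Each switch term of $\Phi$ is at most $\omega_z(|\ell_z(g)|-|g(z)|/\tau)$. Lemma A.1 therefore gives
$$\Delta\ge0.1\sum_i|c_i|\operatorname{dist}(u_i,\mathbb R\,\mathcal U)+\sum_{\text{switch }z}\frac{\omega_z}\tau|g(z)|\ge0 .\tag{4}$$

Move each $u_i$ to a nearest member of $\pm\mathcal U$. By (4), this changes $g$ by $O(\Delta)$ on bounded sets. Since $\sigma_{-u}(z)=\sigma_u(z)-u\cdot z$, the result has the form $g'(z)+a\cdot z$, where $g'=\sum_{\mathcal U}c_u\sigma_u$ and $\sum|c_u|\le M$.

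The function $g'$ vanishes at the switch centers, and these span $\mathbb R^{14}$. By (4) again, $|a|=O(\Delta)$. Thus $g-g'=O(\Delta)$ on bounded sets, and $\Phi(g')\ge M-O(\Delta)$. Evaluating $g'$ on the stencils gives
$$\begin{aligned}\Phi(g')&=c_{b_+}+c_{b_-}+\sum_j\Big[\frac16\Big|\sum_sc_{j,s}\Big|+\frac5{12}\sum_{\text{edges }\{s,s'\}}|c_{j,s}+c_{j,s'}|\Big]\\&\le c_{b_+}+c_{b_-}+\sum_j\Big[\frac16\Big|\sum_sc_{j,s}\Big|+\frac56\sum_s|c_{j,s}|\Big].\end{aligned}$$

It follows that three quantities are $O(\Delta)$: the negative parts of $c_{b_\pm}$, the mass of the minority sign in each switch, and $M-\sum|c_u|$. Deleting the first two gives a member of $\mathcal T$ within $O(\Delta)$ of $g$. If $\Delta=0$, all these errors vanish, which proves the last claim of (b). The same formula shows that $\Phi=\sum|c_u|$ on $\mathcal T$.

**Part (c).** Let $h=(\alpha_+B_++\alpha_-B_-)_+$. The part of $r$ that comes from the switch terms, including its support, does not depend on $K$. Since $|h(z)|\le4|z|/\bar K$, this part contributes at most $0.01$ in absolute value once $K$ is large. Fix such a $K$.

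If both coefficients are negative, then $h=0$. By symmetry, it remains to treat $\alpha_+\ge0>\alpha_-$.

On a stencil of $b_+$, the function $\bar Kh$ vanishes at $z-\tau v$ and $z$, and lies in $[0,\alpha_+\tau]$ at $z+\tau v$. On a stencil of $b_-$, it equals the linear function $\alpha_+(x_0+z_0)$ at $z$ and $z+\tau v$, and lies below it by at most $|\alpha_-|\tau$ at $z-\tau v$. The two base blocks therefore contribute numbers in $[0,\alpha_+]$ and $[\alpha_-,0]$. ∎

### A.3 Passing to Deep Networks

**Proof of Proposition 3.2.** Rescale every layer to norm one, so that $N=1$. Let $H^l(z)\ge0$ be the activation vector of layer $l$. Each layer after the first is 1-Lipschitz. The error terms below are uniform on $\mathcal A$, with constants bounded by an absolute multiple of $(1+\sum_z|r'_z|)\max_{\mathcal A}|z|$. In particular, they do not depend on width or depth.

**Step 1: the first two layers.** Put $\chi=H^1(z^+)+H^1(z^-)$. For a first-layer row $u_i$,
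$$\chi_i=\max\{0,\ u_i\cdot z^+,\ u_i\cdot z^-,\ u_i\cdot(z^++z^-)\}\le\|u_i\|,$$
because $\|b_++b_-\|=2/\bar K\le2/3$.

For nonnegative vectors $a,a'$, we have $(Wa)_++(Wa')_+\le W_+(a+a')$, where $W_+$ is the entrywise positive part. Applying this in each layer gives
$$1-\eta\le|q|\le|\chi|\le1,\qquad q:=(W_2)_+\chi .$$

Assign each $u_i$ to a base weight $b^{(i)}$ with which it has the larger inner product. Either that inner product equals $\chi_i$, or $\chi_i\le\frac23\|u_i\|$. In both cases,
$$\|u_i-\chi_ib^{(i)}\|^2\le5(\|u_i\|^2-\chi_i^2),$$
and the right sides sum to at most $10\eta$. Splitting $\chi=\chi^++\chi^-$ according to the assignment, we obtain
$$H^1=B_+\chi^++B_-\chi^-+O(\sqrt\eta).\tag{5}$$
Since $|H^1(z^\pm)|\ge(1-\eta)/2$ and the vectors $\chi^\pm$ have disjoint supports, $0.49\le|\chi^\pm|\le0.87$ for small $\eta$.

Both $\|(W_2)_+-q\chi^\top\|_F^2$ and $\|(W_2)_-\|_F^2$ are at most $1-|q|^2\le2\eta$. Therefore
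$$H^2=g^0q+O(\sqrt\eta),\qquad g^0:=|\chi^+|^2B_++|\chi^-|^2B_- .\tag{6}$$

We now prove, by induction on the hidden layer $l\ge2$, that a neuron whose incoming row has norm $\rho^l_k$ satisfies
$$-0.9\rho^l_k\le\langle r',H^l_k\rangle\le\rho^l_k .\tag{7}$$
It suffices to treat a unit row $a$, with preactivation $g=a\cdot H^{l-1}$.

**Step 2: the second layer.** Here $g$ is a shallow network of mass $\sum_i|a_i|\|u_i\|\le1$. By (5),
$$g=\alpha_+B_++\alpha_-B_-+O(\sqrt\eta),\qquad|\alpha_\pm|\le0.87 .$$
When both coefficients are nonnegative, $\langle r',g_+\rangle=\alpha_++\alpha_-+O(\sqrt\eta)$. Together with property (c), this gives $|\langle r',g_+\rangle|\le0.9$ whenever $\min\alpha_\pm\le0.01$.

Otherwise $g>0$ on $\mathcal P$ for small $\eta$, so $g_+=F(g)$. The upper bound in (7) then follows from (2), and the lower bound from the approximation above.

**Step 3: later layers.** Now $g$ is a positively homogeneous, 1-Lipschitz function of $H^2$. By (6), $g=\alpha g^0+O(\sqrt\eta)$ with $|\alpha|\le1$. Hence $\langle r',g_+\rangle=\max\{\alpha,0\}|\chi|^2+O(\sqrt\eta)$. This proves the lower bound, and it proves a strict upper bound when $\alpha\le1/2$.

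If $\alpha>1/2$, then $g>0$ on $\mathcal P$. On $\mathcal N$, equation (5) gives $H^{l-1}_i=O(\sqrt\eta)\rho^{l-1}_i$, so
$$0\le g_+-g\le O(\sqrt\eta)\sum_i(a_i)_-\rho_i^{l-1}.$$
For small $\eta$, the induction hypothesis now yields
$$\langle r',g_+\rangle\le\sum_i(a_i)_+\rho_i^{l-1}+0.95\sum_i(a_i)_-\rho_i^{l-1}\le1 .\tag{8}$$
This proves (7). The bound (8) also holds for the output, where there is no ReLU error term. Thus $\langle r',f_\theta\rangle\le1$.

**Step 4: equality.** Equality throughout (8) forces $a=\rho^{l-1}$, together with equality in the upper bound (7) for every neuron of layer $l-1$. Descending from the output, we find
$$f_\theta=\sum_k\nu_k(g_k)_+ ,$$
where $\nu_k$ is the squared norm of row $k$ of $W_2$, and $g_k$ is the preactivation of the normalized row. The $\nu_k$ sum to one.

By Step 2, each $g_k$ with $\nu_k>0$ is positive on $\mathcal P$ and has mass one and zero slack. Equality in Cauchy–Schwarz shows that it places mass $\|u_i\|^2$ on first-layer neuron $i$, independently of $k$. By Proposition 3.1(b), the $g_k$ lie in $\mathcal T$ and their coefficients have the same absolute values. They therefore differ only in the signs of whole switches. ∎

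### A.4 Describing the Optimal Set

**Proof of Proposition 3.3.** On $\mathcal A$, write $\varphi^j$ for $\varphi^j_\xi$. Decompose $r=r_{\mathcal V}+r_\perp$ along $\mathcal V$ and its orthogonal complement.

The vector $r_{\mathcal V}$ is the unique member of $\mathcal V$ whose inner product with every generator of $\mathcal V$ is one. It is therefore invariant under the two reflections. These act transitively on the neurons of each switch, so averaging over them expresses $r_{\mathcal V}$ as a combination of the vectors $F(B_\pm)$ and $F(\pm\varphi^j)$.

Let $d_j$ be the coefficient of $F(\varphi^j)$. The vector $F(\varphi^j)+F(-\varphi^j)$ equals $\varphi^j$ on $\mathcal N$ and vanishes on $\mathcal P$. Pairing it with $r_{\mathcal V}$ gives $d_j\sum_{z\in\mathcal N}\varphi^j(z)^2=2$. Hence $d_j>0$.

**The labels.** For small $\varepsilon,\kappa_0>0$, set
$$\hat y_0=\frac{1-J\varepsilon}2\big(F(B_+)+F(B_-)\big)+\varepsilon\sum_j\big(pF(\varphi^j)+(1-p)F(-\varphi^j)\big),\qquad y=\hat y_0+\kappa_0r .$$
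For $\kappa$ near $\kappa_0$, we have $y=\hat y+\kappa r'$, where
$$\hat y=\hat y_0-(\kappa-\kappa_0)r_{\mathcal V},\qquad r'=r+(\kappa_0/\kappa-1)r_\perp ,$$
and $r'$ is admissible.

Name the resulting coefficients of $F(B_\pm)$, $F(\varphi^j)$ and $F(-\varphi^j)$ in $\hat y$ as $\alpha_\pm$, $A_j$ and $\mu_j-A_j$. They are affine in $\kappa$ and positive near $\kappa_0$. Their sum is
$$N_\kappa=\langle r',\hat y\rangle=1-(\kappa-\kappa_0)|r_{\mathcal V}|^2 .$$
Put $\lambda(\kappa)=\kappa N_\kappa^{1-2/L}$. This is strictly increasing near $\kappa_0$ if $\kappa_0|r|^2<1$.

For small $\varepsilon$, the inner function in (3) is positive on $\mathcal P$. Every function (3) then has fit $\hat y$. By Lemma 2.3, those in which $S$ takes at most $m$ values achieve the objective
$$V=\tfrac12\kappa^2|r'|^2+\tfrac{\lambda L}2N_\kappa^{2/L}.$$
Such functions exist, since nested events $\{S_j=1\}$ require only $J+1$ values.

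**Optimality.** Let $\theta$ be a global minimizer, with function $f$ and norm product $N$. By the AM–GM inequality,
$$\tfrac12|f-y|^2+\tfrac{\lambda L}2N^{2/L}\le V .$$
Hence $|f-y|=O(\sqrt{\kappa_0})$ and $N\le1+O(\kappa_0)$. In particular, $f(z^\pm)=\frac12+O(\varepsilon+\sqrt{\kappa_0})$.

For small $\varepsilon$ and $\kappa_0$, Proposition 3.2 applies, and $s:=\langle r',f\rangle$ satisfies $\frac12\le s\le N$. The function $\frac L2s^{2/L}$ has derivative $\kappa/\lambda$ at $N_\kappa$, and its second derivative is at least $-4$ on $[\frac12,\infty)$. Also $|s-N_\kappa|\le|r'||f-\hat y|$. Consequently,
$$\begin{aligned}0&\ge\tfrac12|f-\hat y|^2-\kappa(s-N_\kappa)+\tfrac{\lambda L}2\big(N^{2/L}-N_\kappa^{2/L}\big)\\&\ge\big(\tfrac12-2\lambda|r'|^2\big)|f-\hat y|^2+\tfrac{\lambda L}2\big(N^{2/L}-s^{2/L}\big).\end{aligned}$$
For small $\kappa_0$, this forces $f=\hat y$ on $\mathcal A$ and $s=N$. The optimal value is therefore $V$. By Proposition 3.2, $f$ is a switch network whose inner function is positive on $\mathcal P$.

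**The parameters.** Let $\mu_{j,s}$ be the switch coefficients of $f$, and let $p_j=\Pr(S_j=1)$. Fix an edge $\{s,s'\}$. Comparing $f$ with $\hat y$ at a point $z+\tau v$ of one of its stencils gives
$$p_j(\mu_{j,s}+\mu_{j,s'})=A_j/2 .$$
On $\mathcal P$, the function $f$ equals the expectation of its inner function. Comparing second differences on the negated stencil gives
$$(2p_j-1)(\mu_{j,s}+\mu_{j,s'})=(2A_j-\mu_j)/2 .$$
Thus every edge has mass $\mu_j/2$, and $p_j=A_j/\mu_j$. Equal edge masses mean that the switch equals $\mu_j\varphi^j_{\xi_j}$ for some $\xi_j\in[0,1]$. Finally, second differences on the base stencils identify the base coefficients as $\alpha_\pm$. ∎

## B Specialization: Proofs

**Proof of Lemma 4.1.** A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities (Bochnak et al., 1998, Theorem 2.7.2). So $X=\{P\ge0\}$, where $P$ is a maximum of minima of polynomials.

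Evaluate $P$ using affine functions of two variables, squares and absolute values. These operations generate products, maxima and minima. Introduce a variable for each intermediate value, encoding $b=|a|$ by $b\ge0$ and $b^2=a^2$. Introduce the negative of each variable through $v+\bar v=0$. All linear coefficients can then be made positive and scaled into $(0,1]$, and each squaring takes the required form.

Finally, require the output to be nonnegative. Each auxiliary variable is a uniquely determined continuous function on $X$. ∎

**Proof of Proposition 4.2.** Call switches $1,2,3$ *gates* and switch $4$ the *clock*. Take one further switch for each variable and one for each quadratic constraint. This determines $J$. Restrict $\kappa$ so that every $\mu_j$ and $A_j$ is within 10% of its value at $\kappa_0$.

**Available points.** Take $z_0=0$, $z_1=z_2=3/2$ and $x_0<0$. The base neurons vanish, and
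$$\varphi^j_\xi(z)=\begin{cases}0,&x_j\le-6,\\ \xi(x_j+6)/6,&-6\le x_j\le0,\\ x_j/3,&x_j\ge6 .\end{cases}$$
By Lemma 2.1, we may select up to five switches and give each a *reading* $\varphi^j_{\xi_j}(z)$. A reading is either $c\,\xi_j$ with $0<c\le1$, or a constant $c\ge2$. All other switches vanish at the point.

**Step 1: the law of the signs.** Divide the switches into two groups, the gates and the rest. For each triple within a group, add a point with readings $2,2,2$ and label zero. The inner function there is positive exactly when at least two of the three signs are positive. These points are therefore fitted exactly when, almost surely, each group has at most one positive sign.

In that case $S$ takes at most $4J$ values. Its law is determined by its marginals and the numbers $\pi_{ej}=\Pr(S_e=S_j=1)$, for $e\le3<j$. Put $\gamma=\varepsilon(2p^2-p)<0$, and use the equivalent coordinates
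$$\beta_{ej}=\frac{\mu_j}\gamma\,\mathbb E\big[S_j\mathbf 1_{S_e=1}\big]=\frac{\mu_j}\gamma\Big(2\pi_{ej}-\frac{A_e}{\mu_e}\Big).$$

At $\kappa_0$, the condition $|\beta_{ej}-1|\le p$ gives $\pi_{ej}\in[p^2/2,3p^2/2]$. The remaining probabilities are
$$p-\sum_j\pi_{ej},\qquad p-\sum_e\pi_{ej},\qquad 1-Jp+\sum_{e,j}\pi_{ej},$$
and all are positive. Hence every array with $|\beta_{ej}-1|\le p$ comes from a probability law, for all $\kappa$ sufficiently near $\kappa_0$.

Suppose a point involves only one gate $e$, whose reading $H$ is at least twice the sum of the other readings. Then the inner function has sign $S_e$, and
$$f(z)=HA_e+\gamma\sum_{j>3}\beta_{ej}\,\varphi^j_{\xi_j}(z).\tag{9}$$

**Step 2: the clock.** Let $Y=64\varepsilon p+4\gamma$. For each gate $e$, add a point with gate reading $64$, clock reading $4$ and label $Y$. This imposes
$$64A_e+4\gamma\beta_{e4}=Y,\qquad\text{that is,}\qquad\beta_{e4}=1-\frac{16d_e}{|\gamma|}(\kappa-\kappa_0).\tag{10}$$

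Next add a point with reading $8$ on gate 1, clock reading $\xi_4$ and label $Y/8$. By (9) and (10), it imposes $\xi_4=1/2$.

For each gate, add a point with gate reading $\xi_e$, clock reading $\xi_4/16=1/32$ and label $Y/128$. The prediction there is convex in $\xi_e$. It equals $Y/128$ at $\xi_e=1/2$, and equals $A_4/32<Y/128$ at $\xi_e=0$. So this point imposes $\xi_e=1/2$.

Every remaining point has gate reading $64$, clock reading $4$, and up to three further readings, each equal to $2$ or $c\,\xi_j$. By (9) and (10), its prediction is $Y$ plus $\gamma$ times the further terms. We can therefore prescribe any sum of at most three terms $2\beta_{ej}$ or $c\,\beta_{ej}\xi_j$ that use a common gate and distinct switches. The term $2\beta_{e4}$ is also available, by raising the clock reading to $6$.

**Step 3: the constraints.** Fix a small $\delta\in(0,1)$. To simplify notation, index the switch of variable $v_i$ by $i$. Impose $\beta_{ei}=1$ for all three gates, and define $v_i$ by
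$$\xi_i=o_i+\delta v_i ,$$
where $o_i=0$ if the system requires $v_i\ge0$, and $o_i=1/2$ otherwise. Nonnegativity of the shapes enforces the sign constraints. Each linear constraint becomes one prescribed sum.

For a constraint $v_i^2+v_l=0$, let $h$ be its switch. Impose $\beta_{2h}=\beta_{3h}=1$. Through gates 2 and 1, respectively, impose
$$\xi_h+\xi_i=\tfrac12+o_i,\qquad 2\beta_{1h}+\xi_i=2+o_i .$$
These determine $\xi_h$ and $\beta_{1h}$, and give
$$\beta_{1h}\xi_h=\big(1-\tfrac\delta2v_i\big)\big(\tfrac12-\delta v_i\big)=\tfrac12-\tfrac54\delta v_i+\tfrac12\delta^2v_i^2 .$$
Through gate 1, impose one half of the equation
$$\beta_{1h}\xi_h+\tfrac54\xi_i+\tfrac\delta2\xi_l=\tfrac12+\tfrac54o_i+\tfrac\delta2o_l .$$
It is equivalent to $v_i^2+v_l=0$.

Finally, tie $v_0$ to the clock by imposing $2\beta_{14}+\xi_0=2+o_0$. By (10), this says that $v_0=t$ when
$$\kappa=\kappa(t):=\kappa_0+\frac{\delta|\gamma|}{32d_1}\,t .$$

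**Step 4: the correspondence.** A function (3) that fits all these points yields a solution $v$ with $v_0=t$. That solution determines every shape and every $\beta_{ej}$ continuously, and hence determines the function.

Conversely, the solutions are bounded. For small $\delta$, every $\kappa(t)$ lies in the permitted interval, and each solution with $v_0=t$ gives shapes in $[0,1]$ and an array with $|\beta_{ej}-1|\le p$. It therefore defines a function $f_v$ that fits all the points.

At the point with reading $64$ on gate 1, clock reading $4$ and reading $\xi_i$, we have $f_v=Y+\gamma(o_i+\delta v_i)$. Multiplying this input by $1/(|\gamma|\delta)$ gives the required test point. ∎

**Proof of Theorem 4.3.** Apply Proposition 4.2 to the system from Lemma 4.1, and train on the anchors together with the additional points. Take $m_0=4J+2$ and $\lambda=\lambda(\kappa(t))$.

Since $X_t$ is nonempty, some minimizer of the anchor problem fits every additional point. Hence the optimal functions are exactly the $f_v$ with $v_0=t$. The test points for the variables $-v_1,\dots,-v_k$ give
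$$f_v(\tilde Z)=c+(v_1,\dots,v_k).$$
These coordinates and $t$ determine $v$. Evaluation minus $c$ is thus a continuous bijection from a compact set onto $X_t$, and so a homeomorphism. The fit is affine in $t$ on the anchors and constant on the additional points. ∎

**Proof of Proposition 4.4.** Minimizers exist by coercivity, and they satisfy $|\theta|^2\le|y|^2/\lambda$. The set of pairs $(\lambda,\theta)$ with $\lambda\in\Lambda$ and $\theta$ optimal is therefore bounded. It is closed because the objective is continuous, and semialgebraic by the Tarski–Seidenberg theorem. The prediction path is its image under a continuous semialgebraic map. ∎

**Proofs of Corollaries 4.5 and 4.6.** For the first, let every $X_t$ be a circle. A circle is uncountable, and each of its convex subsets has at most one point. For the second, take
$$X=\big([0,\tfrac12]\times\{0\}\big)\cup\big([\tfrac12,1]\times\{1\}\big).\qquad∎$$

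**Proof of Theorem 4.7.**

**Membership.** Multiply the incoming and outgoing weights of each neuron $i$ in one hidden layer by $\sqrt{t_i}$. The penalty on those weights and the next layer's preactivations are linear in $t\ge0$. If the next layer has $m'$ neurons, Carathéodory's theorem preserves both on the data with at most $nm'+1$ nonzero $t_i$.

Working backwards from the output, width $(n+1)^{L-1}$ suffices. For fixed $L$, the question is therefore an existential sentence of polynomial size.

**Hardness.** It is $\exists\mathbb R$-hard to decide whether a system of equations $a=1$, $a+b=c$ and $ab=1$ has a solution with all variables in $[\frac12,2]$ (Abrahamsen et al., 2022). Convert such an instance to a normal system as in Lemma 4.1, adding the constraint $v_0=0$. The system has linear size, and all its variables are bounded by an absolute constant.

Apply Proposition 4.2 at $t=0$, where $\lambda=\kappa_0$ and $r'=r$. Some network has objective at most
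$$\tfrac12\kappa_0^2|r|^2+\tfrac12\kappa_0L$$
exactly when some minimizer of the anchor problem fits the additional points. This happens exactly when the system is feasible.

It remains to check that the data are rational and computable in polynomial time.

1. The $n_j$ are rational, and Lemma 2.1 requires only linear algebra in fixed dimension. The $O(J^2)$ centers can be chosen from rational grids in their cones, avoiding polynomially many proper subspaces. They have polynomial bit length.
2. Every set of centers contains a basis of its span with at most 14 elements. Cramer's rule therefore supplies $\Gamma$, and then $\tau$, with polynomial bit length. The same holds for $z'$, $z''$ and the switch part of $r$.
3. The proof of Proposition 3.1(c) gives an explicit lower bound on $K$. Taking $K=(a^2-1)/(2a)$ for a large enough integer $a$ makes both $K$ and $\bar K$ rational.
4. Since $r'=r$, the constant $C$ of Proposition 3.1(b) is not needed. The conditions on $\eta$, $\varepsilon$ and $\kappa_0$ hold once these are, in turn, below fixed inverse polynomials in $J$, $\sum_z|r_z|$, $\max_{\mathcal A}|z|$ and $1/\min_{\mathcal P}(B_++B_-)$.
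5. At $t=0$, a small constant multiple of $p$ serves as $\delta$.

All inputs and labels are obtained from these quantities by the rational formulas above. ∎
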